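# Agnostic Clustering via Ball Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Röglin, and Teng [1] showed that the clusterings for which a $k$-median instance is stable, once some outliers are deleted, can all be approximated by a short list. We give a short, self-contained proof of their theorem. A maximal matching shows that each such clustering has well-separated cores, and the pigeonhole principle, applied to the average logarithm of the size of a ball, produces the list. The proof gives smaller constants and a polynomial-time algorithm for clusters of arbitrary size, which was left open in [1].

## 1 Introduction

An objective such as $k$-median often stands in for an unknown target clustering. Balcan, Blum, and Gupta [2] studied the assumption that justifies this substitution: every $(1+\alpha)$-approximate solution is $\epsilon$-close to the target. Balcan, Röglin, and Teng [1] ask for this only after an unknown $\nu$ fraction of the points has been deleted. Very different targets may then fit the same data, and the goal becomes a short list that approximates them all.

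Let $b=(6+10/\alpha)\epsilon+\nu$. The general theorem of [1], its Theorem 16, says that a list of length $4\sqrt{\log(k/b)/b}$ achieves error $9\sqrt{b\log(k/b)}$, whatever the cluster sizes. Its companion, Theorem 11, efficiently finds a list of length $k$ when most points lie in large clusters. We prove both from the definitions.

**Perspective:** The proof of the general theorem in [1] has three stages. It imports a lemma from [2] on distances to second-closest medians, which needs a separate combinatorial argument when clusters are small. It then extracts a sequence of clusterings and makes it laminar by deleting all their bad points at once. Finally, it bounds the length of a laminar sequence by sorting merges into dyadic types.

We replace the first stage by a maximal matching and the other two by one inequality about ball sizes. That inequality concerns a single clustering, so there are no sequences or merges to track, and bad sets do not accumulate.

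Several ingredients are borrowed. The division into good and bad points, the use of Markov's inequality, the idea of moving points to contradict stability, and the greedy step of Algorithm 1 come from [2]. Deleting a maximal matching is the textbook approximation for vertex cover. Logarithms of ball volumes, padded by a small seed, are familiar from region growing [4] and tree embeddings [5]. Section 4.1 adapts the nested-graph argument of [1], using a graph related to robust single linkage [6]. Later work of Awasthi et al. [3] treats a different outlier model, in which the objective itself selects the outliers and all clusters are large.

**Our results:** For every $\delta>0$, there is a list of length $\lceil\ln(1+k/b)/\delta\rceil$ with error $4b+\delta$ (Theorem 5). The whole proof consists of Lemma 2, Lemma 4, and the pigeonhole argument that follows it. Error $7b+2\delta$ can be reached in polynomial time (Theorem 7). Each of these statements implies Theorem 16 of [1] with its constants. Theorem 11 of [1] is our Theorem 3.

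## 2 The Model

Let $(S,d)$ be a metric space on $n$ points, and write $N(x,\tau)=\{y\in S: d(x,y)\le\tau\}$ for its balls. A *$k$-clustering* $\mathcal C=(C_1,\dots,C_k)$ partitions $S$ into $k$ sets, some of which may be empty. Its *cost* is $\sum_i\sum_{x\in C_i}d(x,c_i)$, where the *median* $c_i\in C_i$ of each nonempty cluster is chosen to minimize the sum. Clusterings are compared by
$$\operatorname{dist}(\mathcal C,\mathcal C')=\min_\sigma\frac1n\sum_{i=1}^k|C_i\setminus C'_{\sigma(i)}|,$$
with $\sigma$ ranging over permutations. They are *$\gamma$-close* if this is at most $\gamma$. In particular, two $k$-clusterings that induce the same partition on a set $Z$ are $(1-|Z|/n)$-close.

**Definition 1 ([1]).** *A $k$-clustering $\mathcal C$ is* consistent *with the $(\nu,1+\alpha,\epsilon)$-property if there is a set $S'\subseteq S$ with $|S'|\ge(1-\nu)n$ such that every $k$-clustering of $S'$ costing at most $1+\alpha$ times the optimum for $S'$ is $\epsilon$-close, on $S'$, to the restriction of $\mathcal C$.*

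A list of $k$-clusterings has *error $\gamma$* if each consistent clustering is $\gamma$-close to one of its members. The *$(\gamma,k)$-clustering complexity* is the length of the shortest such list, in the worst case over instances.

Throughout, $b=(6+10/\alpha)\epsilon+\nu$ and $\log$ has base 2. To exclude degenerate cases we take $k\ge2$ and $b\le1$. Running times count operations on real numbers at unit cost.

We also take $\epsilon n\ge2/5$. All values $\epsilon<1/n$ define the same property, since they allow no mistakes, so this convention only says which of them may be used in the formula for $b$. No such convention is stated in [1], but Section 5 shows that both theorems are false without one.

## 3 $k$-Median based Clustering: Separated Cores

We first show that a consistent clustering is well separated outside a small set.

**Lemma 2.** *For each consistent clustering $\mathcal C$ there are a radius $r\ge0$ and possibly empty* cores *$Y_i\subseteq C_i$ such that*

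*(a) each core lies in a ball of radius $r$,*

*(b) points of different cores are more than $4r$ apart, and*

*(c) the* bad set *$B=S\setminus\bigcup_iY_i$ has fewer than $bn$ points.*

*Proof.* Take $S'$ from Definition 1, and an optimal clustering $\mathcal C^*$ of $S'$, of cost $W$. Let $c(x)$ be the median of the cluster of $x$ in $\mathcal C^*$, and let $w(x)=d(x,c(x))$. Number the clusters so that $A=\bigcup_i(C_i\cap C_i^*)$ omits at most $\epsilon n$ points of $S'$. Put
$$m=\lfloor\epsilon n\rfloor+1\le\tfrac52\epsilon n,\qquad r=\frac{\alpha W}{4m}.$$

Call a point *pinned* if it is the median of a cluster of $\mathcal C^*$ with at least two points. Call an ordered pair $(x,y)$ of points of $A$ from different clusters *cheap* if $x$ is not pinned and
$$d(x,c(y))\le w(x)+4r. \tag{1}$$

Suppose there were $m$ disjoint cheap pairs. In $\mathcal C^*$, move each $x$ into the cluster of its partner $y$. Every cluster that remains nonempty still contains its old median, because a median that moves was alone and, by disjointness, is joined by no other point. The new cost is therefore at most $W+4rm=(1+\alpha)W$. But each pair is now together, while $\mathcal C$ separates it. Under any permutation this forces at least $m>\epsilon n$ disagreements with $\mathcal C$, contradicting Definition 1.

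Now let $D$ consist of $S'\setminus A$ and the points of a maximal family of disjoint cheap pairs. Then $|D|\le3\epsilon n$, and every cheap pair meets $D$. Define
$$B=(S\setminus S')\ \cup\ D\ \cup\ \{c(x):x\in D\}\ \cup\ \{x\in S':w(x)>r\}$$
and $Y_i=C_i\setminus B$. The last set in the union has fewer than $4m/\alpha\le10\epsilon n/\alpha$ points by Markov's inequality (it is empty if $W=0$). This gives (c). Since $Y_i\subseteq C_i^*$ and $w\le r$ on $Y_i$, we also have (a).

For (b), suppose that $x$ and $y$ lie in different cores, with $d(x,y)\le4r$ and $w(y)\le w(x)$. Then (1) holds by the triangle inequality. As $(x,y)$ avoids $D$, the point $x$ must be pinned. Let $z$ be another point of its cluster in $\mathcal C^*$. Then $z$ is not pinned, and $z\notin D$ because $c(z)=x\notin B$. Since $w(x)=0$,
$$d(z,c(y))\le d(z,x)+d(x,c(y))\le w(z)+4r.$$
So $(z,y)$ is a cheap pair avoiding $D$, a contradiction. □

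We fix a radius and cores for each consistent clustering. By (a) and (b), *each core has diameter at most $2r$, and no point of $S$ is within $2r$ of two cores*.

## 4 $k$-Median based Clustering: Short Lists

The two subsections below are independent, and each uses only Lemma 2.

### 4.1 Mostly Large Target Clusters

**Theorem 3 (Theorem 11 of [1]).** *Given $\beta\ge0$, one can compute in polynomial time a list of at most $k$ clusterings with the following guarantee. If $\mathcal C$ is consistent and its clusters of size at least $2bn$ together contain at least $(1-\beta)n$ points, then $\mathcal C$ is $(2b+\beta)$-close to a member of the list.*

*Proof.* Call a ball *heavy* if it has at least $bn$ points. Let $H_\rho$ be the graph on the union of the heavy balls of radius $\rho$ obtained by making each of them a clique. This graph grows with $\rho$. Let $\rho_0\ge0$ be the least radius at which it has at least $(1-b-\beta)n$ vertices, and let $U$ be that vertex set.

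For $\rho\ge\rho_0$, the components of $H_\rho$ induce coarser and coarser partitions of $U$. At most $k$ of these partitions have $k$ or fewer parts. Output those, placing $S\setminus U$ arbitrarily. Only the radii $d(x,y)$ with $x,y\in S$ need to be tried.

Let $\mathcal C$ be as in the statement, with radius $r$. In a cluster of size at least $2bn$, the core has more than $bn$ points and so lies in a heavy ball of radius $r$. These cores contain at least $(1-b-\beta)n$ points, so $r\ge\rho_0$.

Every heavy ball of radius $r$ meets a core, and all its points are within $2r$ of that core. Two such balls that intersect therefore meet the same core. Hence each component of $H_r$ meets exactly one core.

Conversely, suppose two heavy balls of radius $r$ meet $Y_i$. If $|Y_i|\ge bn$, they are linked by a heavy ball containing $Y_i$. Otherwise they intersect, since both lie in $Y_i\cup B$, which has fewer than $2bn$ points. Hence each core meets at most one component.

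The partition of $U$ at radius $r$ thus has at most $k$ parts and agrees with $\mathcal C$ on $U\setminus B$. This set has at least $(1-2b-\beta)n$ points. □

### 4.2 Target Clusters of Arbitrary Size

Let $\lambda=bn/k$, and consider the nondecreasing function
$$\Psi(\tau)=\frac1n\sum_{x\in S}\ln\bigl(\lambda+|N(x,\tau)|\bigr).$$
Its values lie in $[\ln\lambda,\ln(\lambda+n)]$, an interval of length $\ln(1+k/b)$. The next lemma says that we may shrink the balls and still cover most of the core points, as long as $\Psi$ changes little.

**Lemma 4.** *Let a consistent clustering have radius $r$ and cores $Y_i$. Suppose that $0\le\tau\le2r$ and $\Psi(2r)-\Psi(\tau)\le\delta$. Then the numbers $u_i=\min_{x\in S}|Y_i\setminus N(x,\tau)|$ satisfy $\sum_iu_i\le(2b+\delta)n$.*

*Proof.* Let $B_i$ be the set of bad points within $2r$ of $Y_i$. These sets are disjoint. For $x\in Y_i$ we have $Y_i\subseteq N(x,2r)\subseteq Y_i\cup B_i$, so the ball around $x$ gains at least $u_i$ points as its radius grows from $\tau$ to $2r$. The inequality $\ln(p/q)\ge(p-q)/p$ gives
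$$\ln\frac{\lambda+|N(x,2r)|}{\lambda+|N(x,\tau)|}\ \ge\ \frac{u_i}{\lambda+|Y_i|+|B_i|}.$$
For $x\in B$ the left side is nonnegative. Summing over all $x$ and using $u_i\le|Y_i|$, we get
$$\delta n\ \ge\ \sum_{i=1}^k\frac{u_i\,|Y_i|}{\lambda+|Y_i|+|B_i|}\ \ge\ \sum_{i=1}^k\bigl(u_i-\lambda-|B_i|\bigr)\ \ge\ \sum_{i=1}^ku_i-2bn.\qquad\square$$

The main theorem now follows by the pigeonhole principle.

**Theorem 5.** *For every $\delta>0$, the $(4b+\delta,k)$-clustering complexity is at most $s=\lceil\ln(1+k/b)/\delta\rceil$.*

*Proof.* Cut the range of $\Psi$ into $s$ intervals of length at most $\delta$. Assign each consistent clustering, of radius $r$ say, to the interval containing $\Psi(2r)$. From each interval that receives a clustering, put one of least radius on the list.

Let $\mathcal C$ be consistent, with radius $r$ and cores $Y_i$. Let $\mathcal C'$ be the listed clustering from its interval, with radius $r'\le r$ and bad set $B'$. Apply Lemma 4 with $\tau=2r'$, choose a point $x_i$ attaining each $u_i$, and set
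$$Z_i=\bigl(Y_i\cap N(x_i,2r')\bigr)\setminus B'.$$
Points of one $Z_i$ are within $4r'$ of each other, so they lie in the same core of $\mathcal C'$. Points of different $Z_i$ are more than $4r\ge2r'$ apart, so they lie in different cores of $\mathcal C'$. Hence $\mathcal C$ and $\mathcal C'$ induce the same partition on $\bigcup_iZ_i$. This set omits at most $|B|+\sum_iu_i+|B'|\le(4b+\delta)n$ points. □

**Corollary 6 (Theorem 16 of [1], with 5 and 3 in place of 9 and 4).** *The $(5\sqrt{b\log(k/b)},k)$-clustering complexity is at most $3\sqrt{\log(k/b)/b}$.*

*Proof.* Let $L=\log(k/b)$ and $\delta=\sqrt{bL}$. Since $b\le1\le L$, we have $b\le\delta$, and so $4b+\delta\le5\delta$. Also $\ln(1+k/b)\le1+L\le2L$, so $s\le2\sqrt{L/b}+1\le3\sqrt{L/b}$. □

The list in Theorem 5 is drawn from the consistent clusterings, which an algorithm does not know. It can compute $\Psi$, however, and run the greedy rule of [2] once for each interval.

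---

**Algorithm 1** $k$-median, target clusters of arbitrary size

**Input:** $(S,d)$, $k$, $b$, $\delta$.

**Step 1** For each of the $s$ intervals above, select the least $\tau\in\{d(x,y):x,y\in S\}$ for which $\Psi(\tau)$ lies in the interval, if there is one.

**Step 2** For each selected $\tau$, start with all points unassigned. Repeat $k$ times: take a ball of radius $\tau$ with the most unassigned points, and make these points a new *group*.

**Output:** For each selected $\tau$, its $k$ groups, with leftover points added arbitrarily.

---

**Theorem 7.** *Algorithm 1 runs in polynomial time and outputs a list of length at most $s$ with error $7b+2\delta$. In particular, $\delta=\sqrt{b\log(k/b)}$ gives length at most $3\sqrt{\log(k/b)/b}$ and error $9\sqrt{b\log(k/b)}$.*

*Proof.* The running time and the length are clear. Let $\mathcal C$ be consistent, with radius $r$. Balls change only at the radii $d(x,y)$, so the interval containing $\Psi(2r)$ has a selected value $\tau\le2r$. Lemma 4 applies to this $\tau$. Write $u=\sum_iu_i$.

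Each group meets at most one core. Match every core that is met with the first group that meets it, and match the other cores with the remaining groups arbitrarily. Let $K_i$ be the group matched with $Y_i$. All of $Y_i$ was unassigned just before $K_i$ was formed, so the greedy choice gives
$$|K_i|\ge|Y_i|-u_i. \tag{2}$$

Summing (2) shows that the groups leave at most $|B|+u$ points uncovered. This bounds the total size of the cores that are never met. If $Y_i$ is met, then $K_i\subseteq Y_i\cup B$, and (2) gives $|Y_i\setminus K_i|\le u_i+|K_i\cap B|$. These losses also total at most $|B|+u$. Adding the bad points, at most $3|B|+2u\le(7b+2\delta)n$ points are misclassified.

The last assertion follows from the estimates in the proof of Corollary 6. □

## 5 Discussion and Open Questions

Theorem 7 answers the question in [1] of whether a short list can be found efficiently when clusters are small. It also allows a smaller error in exchange for a longer list: $\delta=b$ gives error $9b$ with $\lceil\ln(1+k/b)/b\rceil$ clusterings. We have not revisited the other results of [1], which concern the case where every cluster is large, the lower bound, and sampling.

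**The convention on $\epsilon n$:** The following example shows that Theorems 11 and 16 of [1] need some lower bound on $\epsilon n$. Let $k=2$ and $t\ge2$. Let $S$ consist of the cube $\{0,1\}^t$ and $2t$ further points $h_{j,a}$, for $1\le j\le t$ and $a\in\{0,1\}$. Put $d(x,h_{j,a})=1$ when $x_j=a$, and let all other distances between distinct points be 2.

Let $S_j$ be the cube together with $h_{j,0}$ and $h_{j,1}$. Every 2-clustering of $S_j$ costs at least $2^t$. Equality requires the unit balls around the medians to cover $S_j$, and so holds only for the split by coordinate $j$. Every other clustering costs at least $2^t+1$.

Take $\alpha=2^{-t-1}$, $\epsilon=\alpha^2$ and $\nu=10^{-6}$. For large $t$, all $t$ coordinate splits, extended arbitrarily to $S$, are consistent. As $t\to\infty$, their pairwise distances tend to $1/2$, while $\epsilon n\to0$ and $b\to10^{-6}$. Both theorems (the first with $\beta=0$) would approximate all these splits to within $0.05$ by a list of bounded length. Any such list needs $t$ members.

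**Open Questions:** Theorem 3 gives length $k$ under an assumption on cluster sizes. Theorem 7 gives error $O(b)$ without that assumption, but its list may be longer than $k$. We do not know whether length $k$ and error $O(b)$ can always be achieved together.
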